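# Event-triggered Consensus of Over- and Under-actuated Heterogeneous Multi-agent Systems from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-following consensus of heterogeneous discrete-time linear agents whose dynamics, the leader's included, are known only through noisy offline data. Wang, Sun, Wang and Chen gave a sufficient network-wide condition under which all agents are steered to the origin. Here the leader may be persistent or unstable, and the followers may have more or fewer inputs than outputs. We assume measured states, data matrices of full row rank, and a spanning tree rooted at the leader. Under a constant-rank assumption on the followers, one distributed event-triggered protocol achieves exponential consensus for all data-consistent systems if and only if each of them can be brought to consensus, at a common exponential rate, when its model is known. If consensus is required on a neighborhood of the consistent set, a necessary and sufficient condition holds without that assumption. The protocol is adaptive, its packets carry model estimates, and its design uses no graph information. With zero triggering tolerance it has a finite $\mathcal L_2$-gain, however large the leader's state becomes. Without online disturbances, each agent broadcasts once. Redundant inputs are handled by probing, at the scale of the leader's state, along motions that leave the predicted output unchanged.

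**Index Terms:** Data-driven control, multi-agent systems, event-triggered consensus, over-actuated systems.

## I. Introduction

Leader-following consensus asks a group of agents to reproduce the motion of a leader while communicating only with neighbors. For heterogeneous multi-agent systems (MASs) with known models, solvability is governed by stabilizability and the regulator equations [2], [3]. Event-triggering schemes (ETSs) reduce the traffic this requires [4], particularly when the receiver predicts the state between events [5].

When only noisy data are available, a controller must work for every system that explains them [6]. Wang, Sun, Wang and Chen [1, Theorem 3] gave a linear matrix inequality (LMI) that co-designs fixed gains and a periodic ETS in this setting. Their condition is only sufficient. It reaches consensus by steering every agent, the leader included, to the origin. It also uses the whole graph and the pooled data, a limitation that they leave as an open problem.

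Later work, surveyed in [7], relaxes these restrictions separately. Local designs exist for homogeneous agents [8]. With a known leader model, noisy data give bounded synchronization errors [9] or exact regulation [10]; see also [11]. An event-triggered predictive design achieves practical consensus [12]. In adaptive control, Miller [13] obtained convolution bounds from disturbances to states, and Shahab [14] established them for set-point tracking. Unknown reference generators are treated in [15]–[17]. To our knowledge, none of these works bounds the tracking error by recent disturbances when the leader is unknown and possibly unstable and the plant is unknown and non-square.

Redundant inputs are the main obstacle to such a bound. Two models can explain the observed motion equally well and still prescribe steady-state inputs that differ in proportion to the leader's state. Moreover, the redundancy cannot always be removed by a fixed input allocation (Example 3).

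Our contributions are as follows.

- **c1)** Under a constant-rank assumption, we characterize exactly when the data allow consensus with a convolution bound, for any numbers of inputs and outputs (Theorem 1). For consensus on a neighborhood of the consistent set, that assumption is not needed (Theorem 3).
- **c2)** We construct a protocol that works whenever these conditions hold. Each follower designs it from its own data and the leader's uncertainty set, without knowing the graph. We prove a finite $\mathcal L_2$-gain and bounds on the number of transmissions (Theorem 2).
- **c3)** For the objective of [1], the exact condition is stabilizability of every consistent agent. This is strictly weaker than what the LMI of [1] certifies (Corollary 1 and Example 1).

These results use a larger class of protocols than [1]. Models are updated online and transmitted, and a predictor replaces the zero-order hold. The $\mathcal L_2$-gain is finite but cannot be prescribed.

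Several ingredients are borrowed. Least squares with finitely many triggered updates comes from [18], and the use of the Cayley–Hamilton theorem to predict growing states comes from [19]. Null-space excitation was used for aircraft identification in [20], and redundancy in model-based regulation is studied in [21]. The new step is to show that suitable probing makes the excitation reproduce itself: whatever the next model asks the plant to do has already been tested, up to the current error.

Section II formulates the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}$ stacks its arguments, and $\mathbf e_b$ is the $b$th unit vector. The norm of a polynomial matrix is its maximum norm on the unit circle. For bounded degree, this is equivalent to any norm on the coefficients.

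## II. Problem Formulation

### A. Description of the MAS

The leader $i=0$ and the followers $i=1,\dots,N$ obey
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+d_i(t),\qquad y_i(t)=C_ix_i(t),\tag{1}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^p$. The matrices $[A_i\ B_i]$ are unknown, and the disturbances $d_i$ are arbitrary. The $C_i$ are known, and $C_0$ has full row rank. State consensus, as in [1], is the case $C_i=I$. Each sensor measures its agent's state at every step.

The leader applies a prescribed feedback $u_0=K_Lx_0$, possibly zero. We put $S=A_0+B_0K_L$ and $q=n_0$.

**Assumption 1 (Graph).** The directed communication graph has a spanning tree rooted at the leader. A message crosses an edge in one step.

The distance from the leader to follower $i$ is denoted by $\rho_i$.

### B. Data-driven representation

Agent $i$ holds offline samples satisfying $X_i^+=[A_i\ B_i]\Phi_i+D_iW_i$. The columns of $\Phi_i$ are state-input pairs, and those of $X_i^+$ are the successor states. The matrix $D_i$ is known and the noise $W_i$ is not. For symmetric $\Psi$, let
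$$\mathcal E(\Psi)=\{X:[X\ I]\Psi[X\ I]^\top\succeq0\}.$$

**Assumption 2 (Data).** Each $\Phi_i$ has full row rank, and $W_i\in\mathcal E(\Xi_i)$ for a known $\Xi_i$ whose leading block is negative definite.

Let $\Sigma_i$ be the set of all $[A\ B]$ that explain the data of agent $i$, and put $\mathcal S=\{A+BK_L:[A\ B]\in\Sigma_0\}$. A MAS is *consistent* if its leader matrix lies in $\mathcal S$ and its followers lie in the sets $\Sigma_i$. The following lemma is known; see [6].

**Lemma 1 (Data-driven representation).** Let $\Psi$ have a negative definite leading block, with $\mathcal E(\Psi)\ne\emptyset$. Then $\mathcal E(\Psi)$ is compact and convex. For real $U,V$, there is $X\in\mathcal E(\Psi)$ with $VX=U$ if and only if $[U\ V]\Psi[U\ V]^\top\succeq0$. In particular, $\Sigma_i$ is the compact convex set $\mathcal E(\Psi_i)$, where
$$\Psi_i=\begin{bmatrix}-\Phi_i&0\\X_i^+&D_i\end{bmatrix}\Xi_i\begin{bmatrix}-\Phi_i&0\\X_i^+&D_i\end{bmatrix}^\top .$$

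*Proof.* Completing the square gives
$$[U\ V]\Psi[U\ V]^\top=VH_1V^\top-(U-VX_c)H_2(U-VX_c)^\top,$$
with $H_1\succeq0$ and $H_2\succ0$. This is positive semidefinite exactly when $U=V(X_c+H_1^{1/2}\Upsilon H_2^{-1/2})$ for some $\|\Upsilon\|\le1$. Taking $V=I$ describes $\mathcal E(\Psi)$, and the first two claims follow. For the last, apply the second to $\Xi_i$ with $V=D_i$ and $U=X_i^+-[A\ B]\Phi_i$. ∎

### C. Distributed event-triggered control

The agents share a target rate $\mu\in(0,1)$, a tolerance $\delta\ge0$ and a gain $\sigma\ge0$. The set $\mathcal S$ and the matrix $C_0$ are passed to the followers once, offline.

*Estimates and thresholds.* With $\phi_i=\mathrm{col}(x_i,u_i)$, let $\hat\Theta_i(t)$ be any minimizer over $\Sigma_i$ of the convex function
$$J_i(t,\Theta)=\Big(\sum_{s=0}^{t-1}\mu^{2(t-1-s)}\|x_i(s+1)-\Theta\phi_i(s)\|^2\Big)^{1/2}.$$
The dynamic threshold is $\eta_i(t)=\delta+\sigma J_i(t,\hat\Theta_i(t))$. The leader defines $\hat S(t)\in\mathcal S$ and $\eta_0(t)$ in the same way, with regressor $\phi_0=x_0$.

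*Broadcasts.* The leader first broadcasts at time $q$. A broadcast at time $\tau$ contains $(\tau,x_0(\tau),\hat S(\tau))$. The next one occurs at the first $t>\tau$ with
$$\|x_0(t)-\hat S(\tau)^{t-\tau}x_0(\tau)\|>\eta_0(t).\tag{2}$$
Each follower forwards each packet once, on first receipt. Received packets are available to its sensor and its controller.

*Local transmissions.* Fix a follower and drop its index. It works in periods $I_k=\{kh,\dots,(k+1)h-1\}$. From the latest packet available at time $kh$, it sets $S_k=\hat S(\tau)$ and $v_k=S_k^{kh-\tau}x_0(\tau)$. Before the first packet, $v_k=0$ and $S_k\in\mathcal S$ is arbitrary.

The controller stores a model $\Theta_k$ and a state $\bar x_k$. It computes a *plan* $\hat\phi_k(s)=\mathrm{col}(\hat x_k(s),\hat u_k(s))$, $0\le s\le h$, which is a trajectory of $\Theta_k$ starting from $\bar x_k$. It applies $u(kh+s)=\hat u_k(s)$ for $s<h$. The plan is specified in Section III-A.

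The sensor runs a copy of the controller. It transmits at time $0$, and at time $(k+1)h$ whenever
$$\pi_k:=\max_{0\le s\le h}\|x(kh+s)-\hat x_k(s)\|>\eta((k+1)h).\tag{3}$$
A transmission at time $kh$ sets $(\bar x_k,\Theta_k)=(x(kh),\hat\Theta(kh))$. Otherwise $(\bar x_k,\Theta_k)=(\hat x_{k-1}(h),\Theta_{k-1})$.

### D. Problem statement

Define
$$\omega_i(t)=\delta+\mu^t\big(\|x_0(0)\|+\|x_i(0)\|\big)+\sum_{s=0}^{t-1}\mu^{t-1-s}\big(\|d_0(s)\|+\|d_i(s)\|\big).$$

**Definition 1.** A protocol achieves *input-to-state stable (ISS) consensus with rate $\mu$* if there is $c$ such that
$$\|y_i(t)-y_0(t)\|\le c\,\omega_i(t),\qquad \|\phi_i(t)\|\le c\big(\|x_0(t)\|+\omega_i(t)\big)\tag{4}$$
for every consistent MAS, all initial states and disturbances, all followers $i$, and all $t$.

The error bound does not involve $\|x_0(t)\|$, which may grow exponentially.

**Problem 1.** Determine which data allow ISS consensus, and achieve it without knowledge of the graph.

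## III. Main Results

We first build the plan from a given model and then analyze the data-driven loop. The following lemma limits how often a least-squares model can predict badly.

**Lemma 2.** Let $\psi_0,\dots,\psi_\ell\in\mathbb R^\ell$, and let $\Delta_0,\dots,\Delta_\ell$ be matrices. Suppose that $\|\Delta_j\psi_k\|\le a$ for all $j,k$, and that $\|\Delta_j\psi_k\|\le b$ for $k<j$. Then
$$\min_j\|\Delta_j\psi_j\|^{\ell+1}\le(\ell+1)!\,b\,a^\ell.$$

*Proof.* Choose unit vectors $w_j$ with $w_j^\top\Delta_j\psi_j=\|\Delta_j\psi_j\|$. The matrix $[w_j^\top\Delta_j\psi_k]$ has order $\ell+1$ and rank at most $\ell$, so its determinant vanishes. Every term of the determinant other than the diagonal product contains an entry with $k<j$. ∎

### A. Model-based conditions and controller design

Fix a follower and write $n=n_i$, $C=C_i$, $\Sigma=\Sigma_i$ and $\ell=n_i+m_i$. For $\Theta=[A\ B]$, let
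$$R(z)=R_\Theta(z)=\begin{bmatrix}A-zI&B\\C&0\end{bmatrix},\qquad \bar C=\begin{bmatrix}0\\C_0\end{bmatrix}.$$
Let $\Lambda$ be the set of eigenvalues of modulus at least one of the matrices in $\mathcal S$.

**Assumption 3 (Constant rank).** For each follower there is an integer $r$ such that $\operatorname{rank}R_\Theta(z)\le r$ for all $\Theta\in\Sigma$ and $z\in\mathbb C$, with equality for $z\in\Lambda$.

Neither left nor right invertibility is required, and unstable zeros outside $\Lambda$ are allowed. The assumption is void if $\Lambda=\emptyset$. For state consensus, it holds whenever the consistent input matrices of each follower have a common rank.

By compactness there is $\alpha_1\in(0,1)$ such that the rank equals $r$ at every eigenvalue of modulus greater than $\alpha_1$ of every $S\in\mathcal S$. If $\Lambda=\emptyset$, we choose $\alpha_1$ so that there is no such eigenvalue.

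For $\alpha_0\in(0,1)$, consider the following conditions on all $[A\ B]\in\Sigma$ and $S\in\mathcal S$.

- **(C1)** $\operatorname{rank}[A-zI\ \ B]=n$ whenever $|z|>\alpha_0$.
- **(C2)** The equations $A\Pi+B\Gamma=\Pi S$ and $C\Pi=C_0Q$ are solvable, where $Q$ is the spectral projector of $S$ for $|z|>\alpha_0$.

Both conditions persist when $\alpha_0$ increases. For (C2), multiply the solution on the right by the new projector. For state consensus, (C2) reads $\operatorname{im}((S-A)Q)\subseteq\operatorname{im}B$.

Given $S$ and a polynomial matrix $H(z)=\sum_jH_jz^j$, write
$$H\star X=\sum_jH_jXS^j.$$
Then $(HH')\star X=H\star(H'\star X)$, and $(H\star X)Y=H\star(XY)$ if $Y$ commutes with $S$. With $T=\mathrm{col}(\Pi,\Gamma)$, the equations in (C2) become $R\star T=\bar CQ$.

*Construction.* Suppose that $\Lambda\neq\emptyset$, and fix $(\Theta,S)$ and a radius $a\ge\alpha_1$. Let $Q$ be the spectral projector of $S$ for $|z|>a$, and put $P=I-Q$.

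At a point where $R(z)$ has rank $r$, the determinant $\det(L_1R(z)L_2)$ is a nonzero polynomial in the entries of $L_1\in\mathbb R^{r\times(n+p)}$ and $L_2\in\mathbb R^{\ell\times r}$. We can therefore choose $L_1,L_2$ so that $f=\det(L_1RL_2)$ is nonzero at one point of $\Lambda$ and at all eigenvalues of $S$ with $|z|>a$. Define
$$G=L_2\operatorname{adj}(L_1RL_2)L_1,\quad Z=fI-GR,\quad Y=(f(S)Q+P)^{-1}Q,\quad T=G\star(\bar CY).$$
The polynomials $f,G,Z$ have degree at most $\ell$, and
$$RGR=fR,\qquad RZ=0,\qquad f(S)Y=Q,\qquad Y=g(S)Q\tag{5}$$
for a polynomial $g$ of degree at most $\ell q$.

To see the first identity, take $z$ with $f(z)\ne0$. The columns of $RL_2$ then span the range of $R$, so $R=RL_2(L_1RL_2)^{-1}L_1R$. The second identity follows from the first, and the third from the definition of $Y$. For the last, express $(f(S)Q+P)^{-1}$ by the Cayley–Hamilton theorem.

If $\Lambda=\emptyset$, set $P=I$ and $Y=0$, $T=0$, $Z=0$. The arguments below that involve $f$, $g$ or $G$ then concern vanishing terms and can be skipped.

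**Lemma 3 (Uniform design).** Let Assumption 3, (C1) and (C2) hold with $\alpha_0\ge\alpha_1$, and let $\alpha\in(\alpha_0,1)$. The objects above and a gain $K$ can be assigned to each $(\Theta,S)\in\Sigma\times\mathcal S$ so that, for one constant $M$ and with $F=A+BK$,
$$R\star T=\bar CQ,\qquad \|F^t\|+\|S^tP\|\le M\alpha^t\quad(t\ge0).$$
Moreover, $K,T,Y,G,Z,f,g$ and $(SQ+P)^{-1}$ have norm at most $M$, and $\|f\|\ge1/M$.

*Proof.* At a given pair, use (C1) to choose $K$ with the spectral radius of $F$ below $\alpha$. Choose $a\in(\alpha_0,\alpha)$ different from the moduli of the eigenvalues of $S$, and then choose $L_1,L_2$.

The same choices remain valid on a compact relative neighborhood of the pair, on which all the objects are continuous. Cauchy's integral formula gives the power bounds there. Finitely many such neighborhoods cover $\Sigma\times\mathcal S$, and each pair is assigned to one of them.

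By (C2), $\bar CQ=R\star T'$ for some $T'$. Hence $\bar CY=R\star(T'Y)$, and (5) gives
$$R\star T=(RGR)\star(T'Y)=(R\star T')f(S)Y=\bar CQ.\qquad∎$$

We will use the following *division property*. For a polynomial $H$ of bounded degree, the coefficients of $H$ are linear combinations of those of $fH$, with uniformly bounded scalar weights. Indeed, multiplication by $f$ is injective, and $f$ lies in the compact set $\{\deg f\le\ell,\ 1/M\le\|f\|\le M\}$.

Since $RZ=0$, the columns of $Z$ generate motions of the model with zero output. The next lemma compares these motions for two models.

**Lemma 4 (Exchange of zero-output motions).** There is $M'$ such that the objects assigned to any two pairs satisfy $\|RZ'\|\le M'\|R'Z\|$.

*Proof.* Fix $|z|=1$ with $f(z)f'(z)\ne0$, where the prime refers to the second pair. The kernels $\mathcal K$ of $R(z)$ and $\mathcal K'$ of $R'(z)$ both have dimension $\ell-r$.

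A unit vector $w\in\mathcal K$ satisfies $w=Zw/f$, and $w-G'R'w/f'=Z'w/f'$ lies in $\mathcal K'$. Therefore
$$\operatorname{dist}(w,\mathcal K')\le M\|R'Z\|/|f(z)f'(z)|.$$
For subspaces of equal dimension, the largest such distance is the sine of the largest principal angle, which is symmetric in the two subspaces. The same bound thus holds for the distance of unit vectors of $\mathcal K'$ from $\mathcal K$.

The range of $Z'(z)$ lies in $\mathcal K'$, and $R$ and $Z'$ are uniformly bounded. By continuity, $\|ff'RZ'\|$ is therefore at most a constant times $\|R'Z\|$. Apply the division property twice. ∎

*The plan.* Attach the subscript $k$ to the objects assigned to $(\Theta_k,S_k)$. Write $Z_k(z)=\sum_{j=0}^\ell Z_{k,j}z^j$ and $T_{-1}=0$. Fix $\kappa>0$ and $h\ge(\ell+1)^2+2q$, and put $j_b=\ell+q+b(\ell+1)$. The plan is
$$\hat\phi_k(s)=T_kS_k^sv_k+\sum_{j=0}^{\ell}Z_{k,j}\zeta_k(s+j)+\begin{bmatrix}I\\K_k\end{bmatrix}F_k^s\xi_k,\tag{6}$$
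where
$$\zeta_k(j)=\begin{cases}(T_{k-1}-T_k)Y_kS_k^jv_k,&0\le j\le\ell,\\ \kappa\|v_k\|\,\mathbf e_b,&j=j_b,\ 1\le b\le\ell,\\0,&\text{otherwise,}\end{cases}$$
and $\xi_k$ is determined by $\hat x_k(0)=\bar x_k$.

Each term of (6) is a trajectory of $\Theta_k$. The first is a steady state, and the third is a decaying transient. The second has zero output. It transfers the plant from the old steady state to the new one and then probes with each column of $Z_k$. It vanishes on the two *quiet stretches* $\ell+1\le s\le\ell+q$ and $h-q\le s\le h$.

**Remark 1 (Role of probing).** Let $x(t+1)=u_1(t)+bu_2(t)$ track a constant $v$, with true value $b=0$. While $u=(v,0)$ is applied, all values of $b$ fit equally well. If the estimate moves to $b=1$, the least-norm input becomes $(v/2,v/2)$. An error $v/2$ then appears without any disturbance. Probing at the scale of $v$ rules out such an estimate beforehand.

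The probing persists as long as the leader's motion does, but $\kappa$ may be arbitrarily small. For left-invertible followers, $Z=0$ and there is no probing.

### B. Data-driven consensus and controller design

**Theorem 1 (Data-driven consensus).** Under Assumptions 1–3, the following are equivalent.

1. There is $\mu\in(0,1)$ with the following property. For every consistent MAS without disturbances and every initial state, some inputs give $y_i(t)-y_0(t)=O(\mu^t)$ for all $i$, and also $x_i(t)=O(\mu^t)$ if $x_0(0)=0$. The inputs may depend on the model and on all states.
2. For some $\alpha_0\in(0,1)$, every follower satisfies (C1) and (C2).
3. For every $\mu<1$ close enough to one, there are integers $\underline h_i$ such that the protocol (2), (3), (6) achieves ISS consensus with rate $\mu$, for any periods $h_i\ge\underline h_i$, any $\kappa>0$ and any $\sigma,\delta\ge0$.

Any $\mu\in(\max\{\alpha_0,\alpha_1\},1)$ is admissible in 3). The design of follower $i$, including $\underline h_i$, depends only on $\mu,\Sigma_i,C_i,\mathcal S$ and $C_0$. Its constant in (4) depends on the graph only through $\rho_i$.

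*Proof.* Taking $\delta=0$ shows that 3) implies 1).

**1) implies 2).** Put $\alpha_0=\max\{\mu,\alpha_1\}$. An uncontrollable eigenvalue with $|z|>\alpha_0$ would prevent $x_i(t)=O(\mu^t)$, so (C1) holds. If $\Lambda=\emptyset$, then (C2) is trivial.

Otherwise use the construction with $a=\alpha_0$, and let $H=fI-RG$. Then $HR=0$ by (5). With $z$ acting as the forward shift, $R$ maps any trajectory $\phi_i$ to $\mathrm{col}(0,y_i)$. Hence $H$ annihilates $\mathrm{col}(0,y_i)$, and
$$(H\star\bar C)S^tx_0(0)=O(\mu^t)\quad\text{for every }x_0(0).$$
For $x_0(0)\in\operatorname{im}Q$, this sequence consists of modes of modulus greater than $\mu$, so it vanishes. Thus $(H\star\bar C)Q=0$. Multiplying by $Y$ gives $\bar CQ=R\star T$, which is (C2).

**2) implies 3).** We may assume that $\alpha_1\le\alpha_0<\alpha<\mu$. Fix a follower, and let $\Theta^\circ,S^\circ$ be the true matrices. Put
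$$\Delta_k=\Theta_k-\Theta^\circ,\qquad \varpi_k=\omega((k+2)h),\qquad \epsilon_k=\|\xi_k\|+\pi_k+\varpi_{k+1}.$$
The constants in $\lesssim$ and $O(\cdot)$ may depend on the design and on $\rho_i$. They do not depend on $k$, $\delta$, the true matrices, the initial states or the disturbances. We repeatedly use $\omega(s)\le\mu^{s-t}\omega(t)$ for $s\le t$.

*Step 1: Accuracy of the stored models.* Let $\nu(t)=\sum_{s<t}\mu^{t-1-s}\|d(s)\|$. Optimality gives $J(t,\hat\Theta(t))\le J(t,\Theta^\circ)\le\nu(t)$. Hence $\eta(t)\lesssim\omega(t)$ and
$$\|(\hat\Theta(t)-\Theta^\circ)\phi(s)\|\le2\mu^{s+1-t}\nu(t),\qquad 0\le s<t.\tag{7}$$
The same holds for the leader. By the Cayley–Hamilton theorem, there are bounded scalars $a_j$ with
$$x_0(s)=\sum_{j=1}^qa_jx_0(s-j)+O\Big(\max_{1\le j\le q}\|d_0(s-j)\|\Big),\qquad s\ge q.\tag{8}$$
We claim that
$$\|x_0(s+1)-S_kx_0(s)\|\lesssim\varpi_k,\qquad \max\{0,kh-q\}\le s<(k+2)h,\tag{9}$$
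$$\|S_k^sv_k-x_0(kh+s)\|+\|P_kv_k\|\lesssim\varpi_k,\qquad 0\le s\le2h.\tag{10}$$

Put $t'=kh-\rho_i$. If $t'<q$, then $v_k=0$ and $\|x_0(s)\|\lesssim\varpi_k$ for $s\le(k+2)h$, which gives both claims.

Otherwise $S_k=\hat S(\tau)$, where $\tau$ is the last broadcast time not exceeding $t'$. Use (7) for $s<\tau$, and the silence of (2) for $\tau\le s<t'$. This gives $\|(S_k-S^\circ)x_0(s)\|\lesssim\varpi_k$ at the $q$ instants before $t'$. Relation (8) extends the bound to all $t'\le s<(k+2)h$, which proves (9) for $s\ge t'-q$. The prediction error at $t'$ is $O(\omega(t'))$, and propagating it bounds the first term of (10).

For the second term, (7) shows that the residuals $e(s)=x_0(s+1)-S_kx_0(s)$ are $O(\mu^{s+1-\tau}\omega(\tau))$ for $s<\tau$. Since $\alpha<\mu$,
$$P_kx_0(\tau)=S_k^\tau P_kx_0(0)+\sum_{s<\tau}S_k^{\tau-1-s}P_ke(s)=O(\omega(\tau)).$$
Thus $\|P_kv_k\|\lesssim\alpha^{kh-\tau}\omega(\tau)\lesssim\varpi_k$.

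For the follower, the deviation $\tilde x(s)=x(kh+s)-\hat x_k(s)$ satisfies $\|\tilde x(0)\|\le\eta(kh)$ and
$$\begin{aligned}\tilde x(s+1)-d(kh+s)&=\Theta^\circ\,\mathrm{col}(\tilde x(s),0)-\Delta_k\hat\phi_k(s)\\&=\Theta_k\,\mathrm{col}(\tilde x(s),0)-\Delta_k\phi(kh+s).\end{aligned}$$
It follows that
$$\pi_k\lesssim\varpi_k+\min\Big\{\max_{0\le s<h}\|\Delta_k\hat\phi_k(s)\|,\ \max_{s\in I_k}\|\Delta_k\phi(s)\|\Big\},\tag{11}$$
$$\|\Delta_k\phi(s)\|\lesssim\pi_k+\|d(s)\|,\qquad s\in I_k.\tag{12}$$
Use (7) before the last transmission, and (12) with the silence of (3) after it. This gives
$$\|\Delta_k\phi(s)\|\lesssim\mu^{s-kh}\varpi_k,\qquad 0\le s<kh.\tag{13}$$

*Step 2: A change of model creates only a small transient.* In this step, objects without a subscript belong to period $k+1$, and $\star$ refers to $S=S_{k+1}$. Let $t=(k+1)h$, $X=T_k-T$ and $\Pi_k=[I\ 0]T_k$. Define
$$E=R\star T_k-\bar C=\mathrm{col}(\Theta T_k-\Pi_kS,\ -C_0P_k).$$
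From $Z+GR=fI$ we get $XQ=Z\star(XY)+G\star((R\star X)Y)$. Since $(R\star X)Y=EY$,
$$X-Z\star(XY)=XP+G\star\big(Eg(S)(I-P)\big).\tag{14}$$

Put $\chi=\alpha^h\|\xi_k\|+\bar c(\pi_k+\varpi_{k+1})$, with $\bar c$ large enough to absorb the constants of Step 1. We write $O_0$ when the constant depends only on the sets, the output matrices, $M$ and $\alpha$. In particular, it does not depend on $h$.

On the last quiet stretch of period $k$, (6) and (10) give
$$\phi(s)=T_kx_0(s)+O_0(\chi),\qquad x(s+1)=\Pi_kx_0(s+1)+O_0(\chi),\qquad t-q\le s<t.$$
By (9), the first block of $Ex_0(s)$ is therefore $\Theta\phi(s)-x(s+1)+O_0(\chi)$. This is $O_0(\chi)$ by (13). The second block is $O_0(\chi)$ by (10).

Let $w=x_0(t-q)$. By (9) and (10), $S^jw=x_0(t-q+j)+O_0(\chi)$ for $j\le q$, and $v=S^qw+O_0(\chi)$. Hence $ES^jw=O_0(\chi)$ for $j<q$. The Cayley–Hamilton theorem then gives $ES^jv=O_0(\chi)$ for each fixed $j$. Also $Pv=O_0(\chi)$. Inserting these bounds in (14) yields
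$$XS^sv=(Z\star(XY))S^sv+O(\chi),\qquad 0\le s\le h,\tag{15}$$
with remainder $O_0(\chi)$ for $s=0$.

We have $\bar x_{k+1}=\Pi_kv+O_0(\chi)$, and (6) at $s=0$ reads
$$\xi_{k+1}=\bar x_{k+1}-[I\ 0]\big(T+Z\star(XY)\big)v.$$
Consequently,
$$\|\xi_{k+1}\|\le c_0\alpha^h\|\xi_k\|+c_0\bar c(\pi_k+\varpi_{k+1}),\tag{16}$$
where $c_0$ is independent of $h$, $\kappa$, $\sigma$ and the graph. Choose $\underline h\ge(\ell+1)^2+2q$ such that $c_0\alpha^h\le\mu^h/4$ for all $h\ge\underline h$, and fix such an $h$.

*Step 3: The next plan has already been tested.* Call a vector *covered* if it has the form
$$\sum_{s\in I_k}\gamma_s\phi(s)+O(\epsilon_k),\qquad \gamma_s=O(1).$$
A combination of boundedly many covered vectors with bounded scalar weights is covered. By (12) and (13), every covered vector $w$ satisfies
$$\|\Delta_kw\|+\|\Delta_{k+1}w\|\lesssim\epsilon_k.\tag{17}$$
We show that the whole plan for period $k+1$ is covered.

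(a) *The old steady state.* On the first quiet stretch, $\phi(kh+s)=T_kS_k^sv_k+O(\epsilon_k)$ for $q$ consecutive values of $s$. By the Cayley–Hamilton theorem, $T_kS_k^sv_k$ is covered for $\ell+1\le s\le2h$.

(b) *The old zero-output motions.* At $s=j_b-j$ with $0\le j\le\ell$, the middle term of (6) equals $\kappa\|v_k\|Z_{k,j}\mathbf e_b$. By (a), every column of every coefficient of $\|v_k\|Z_k$ is covered.

(c) *The new zero-output motions.* Since $R_kZ_k=0$,
$$R_{k+1}Z_k=\mathrm{col}\big((\Delta_{k+1}-\Delta_k)Z_k,\ 0\big).$$
By (b), (17) and Lemma 4, we obtain $\|v_k\|\,\|R_kZ_{k+1}\|\lesssim\epsilon_k$. Now consider the identity
$$f_kZ_{k+1}=Z_kZ_{k+1}+G_kR_kZ_{k+1}.$$
After multiplication by $\|v_k\|$, the coefficient columns of the first term on the right are covered by (b), and the second term is $O(\epsilon_k)$. By the division property, the coefficient columns of $\|v_k\|Z_{k+1}$ are covered.

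Moreover, $\|v_{k+1}\|\lesssim\|v_k\|+\varpi_{k+1}$ by (10). Thus $Z_{k+1,j}w$ is covered whenever $\|w\|\lesssim\|v_{k+1}\|$. This covers the middle term of the new plan.

(d) *The new steady state.* By (10) and (15), with $X$ as in Step 2,
$$T_{k+1}S_{k+1}^sv_{k+1}=T_kS_k^{h+s}v_k-\sum_{j=0}^\ell Z_{k+1,j}XY_{k+1}S_{k+1}^{s+j}v_{k+1}+O(\epsilon_k)$$
for $0\le s\le h$. This is covered by (a) and (c).

The new transient is $O(\epsilon_k)$ by (16), so every $\hat\phi_{k+1}(s)$ is covered. Then (11) and (17) give $\pi_{k+1}\lesssim\epsilon_k$, and the actual regressors are covered too:
$$\phi(s)=\sum_{s'\in I_k}\gamma_{s,s'}\phi(s')+\psi(s),\qquad |\gamma_{s,s'}|\lesssim1,\quad\|\psi(s)\|\lesssim\epsilon_k,\quad s\in I_{k+1}.\tag{18}$$

*Step 4: Few periods fail to contract.* Let $\beta=\mu^h/2$ and $V_k=\|\xi_k\|+(2c_0\bar c/\beta)\pi_k$. For $k\ge1$, let $\psi_k$ be a vector $\psi(s)$, $s\in I_k$, that maximizes $\|\Delta_k\psi(s)\|$. By (11), (13), (16) and (18), there is $c_1$ such that
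$$V_k\le\tfrac\beta2V_{k-1}+c_1(\|\Delta_k\psi_k\|+\varpi_k),\tag{19}$$
$$\|\psi_k\|\le c_1(V_{k-1}+\varpi_k),\qquad \|\Delta_j\psi_k\|\le c_1\mu^{(k-j)h}\varpi_j\quad(j>k).\tag{20}$$

Define $U_0=V_0$ and $U_k=\max\{\beta U_{k-1},V_k\}$. Since $v_0=0$, we have $U_0\lesssim\varpi_0$. For some $c_2\ge1$,
$$\beta U_{k-1}\le U_k\le c_2(U_{k-1}+\varpi_k).\tag{21}$$
Fix $L$ with $2^L\ge(2c_2/\beta)^\ell$. We claim that, for a sufficiently small constant $\varepsilon>0$,
$$\varpi_{k+L}<\varepsilon U_k\quad\Longrightarrow\quad U_{k+L}\le\mu^{hL}U_k.\tag{22}$$

For $k<j\le k+L$, the hypothesis gives $\varpi_j\le\mu^{-hL}\varepsilon U_k$, while $U_{j-1}\ge\beta^LU_k$. For small $\varepsilon$, it follows that $U_j\le2c_2U_{j-1}$.

Call $j$ *bad* if $U_j>\beta U_{j-1}$. For small $\varepsilon$, (19) shows that a bad index satisfies
$$\|\Delta_j\psi_j\|\ge\beta^{L+1}U_k/(4c_1).$$
If there were $\ell+1$ bad indices, (20) would let us apply Lemma 2 with $a=O(U_k)$ and $b=O(\varepsilon U_k)$. For small $\varepsilon$, its conclusion contradicts this lower bound. So there are at most $\ell$ bad indices, and
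$$U_{k+L}\le(2c_2/\beta)^\ell\beta^LU_k\le\mu^{hL}U_k.$$
This proves (22).

If the hypothesis of (22) fails, (21) gives $U_{k+L}\lesssim\varpi_{k+L}$. It also gives $U_k\lesssim\varpi_k$ for $k<L$. Since $\mu^{hL}\varpi_k\le\varpi_{k+L}$, induction in steps of $L$ yields
$$\|\xi_k\|+\pi_k\lesssim\varpi_k\quad\text{for all }k.\tag{23}$$

*Step 5: Conclusion.* Let $t=kh+s\in I_k$. The planned output is
$$C\hat x_k(s)=C_0S_k^s(v_k-P_kv_k)+CF_k^s\xi_k.$$
By (10) and (23), $\|y(t)-y_0(t)\|\lesssim\varpi_k$.

Next, (6) gives $\|\phi(t)\|\lesssim\|v_k\|+\varpi_k$. We also have
$$(S_kQ_k+P_k)^sv_k=S_k^sv_k+(I-S_k^s)P_kv_k.$$
Lemma 3 and (10) therefore give $\|v_k\|\lesssim\|x_0(t)\|+\varpi_k$.

Finally, the signals at time $t$ do not depend on the disturbances at times $t,t+1,\dots$. Setting these to zero makes $\varpi_k\le\omega(t)$, and (4) follows. ∎

**Remark 2 (Other noise models).** The proof uses only compactness of $\Sigma_i$ and $\mathcal S$. Pointwise noise bounds can therefore be used exactly, without the multiplier relaxation of [1, Remark 1].

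### C. $\mathcal H_\infty$ consensus and number of transmissions

**Theorem 2 (Performance and traffic).** Under Assumptions 1–3, (C1) and (C2), the protocol of Theorem 1 has the following properties for every consistent MAS.

1. With $\delta=0$ and zero initial states,
$$\sum_{t\ge0}\|y_i(t)-y_0(t)\|^2\le\frac{2c^2}{(1-\mu)^2}\sum_{t\ge0}\big(\|d_0(t)\|^2+\|d_i(t)\|^2\big).$$
2. Without online disturbances, each agent broadcasts exactly once. The sensor of follower $i$ transmits at most $n_i+m_i+1$ times.
3. There is $c'>0$ such that the following holds whenever all disturbances are bounded by $\bar d$, with $0<\bar d\le\delta$. Consecutive broadcasts of an agent are at least $c'\log(\delta/\bar d)$ steps apart. After a finite transient, any $n_i+m_i+2$ consecutive transmissions of sensor $i$ span at least that many steps.

*Proof.* 1) Apply Young's convolution inequality to (4).

2) By (7), $\hat S(q)$ agrees with $S^\circ$ on $x_0(0),\dots,x_0(q-1)$. By (8), it agrees with $S^\circ$ on the whole trajectory, so (2) never holds.

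Likewise, each transmitted follower model is exact on all earlier regressors. A further transmission requires a regressor outside their span. The dimension of the span can increase at most $\ell$ times.

3) Here $\lambda>1$ denotes a constant that may increase from line to line. If two consecutive broadcasts of the leader are $L$ steps apart, then (2), (7) and (8) give $\delta\le\lambda^L\bar d$. Forwarded packets have the same spacing.

After a finite transient, $\varpi_k\lesssim\delta$, so (18) and (23) give $\|\psi(s)\|\lesssim\delta$. Suppose that the consecutive transmissions $t_0<\dots<t_{\ell+1}$ then span $L$ steps. Put $\Delta^{(j)}=\hat\Theta(t_j)-\Theta^\circ$. By (7),
$$\|\Delta^{(j)}\phi(s)\|\le\lambda^L\bar d,\qquad t_0-h\le s<t_j.$$

Between $t_j$ and $t_{j+1}$, the deviation starts from zero, is driven by $\Delta^{(j)}\phi$ and $d$, and exceeds $\delta$. Substituting (18) period by period, we find $s_j\in[t_j,t_{j+1})$ with
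$$\delta\le\lambda^L\big(\|\Delta^{(j)}\psi(s_j)\|+\bar d\big).$$
For $k<j$, we also have $\|\Delta^{(j)}\psi(s_k)\|\le\lambda^L\bar d$. Lemma 2 now gives $\delta\le\lambda^L(\bar d\,\delta^\ell)^{1/(\ell+1)}$. Taking logarithms proves the claim. ∎

### D. Conditions without the constant-rank assumption

Suppose that consensus must survive arbitrarily small perturbations of the consistent systems, as in classical robust regulation [2]. Then Assumption 3 becomes a consequence of solvability.

**Theorem 3 (Robust data-driven consensus).** Under Assumptions 1 and 2, the following are equivalent.

1. For every disturbance-free MAS in some neighborhood of the consistent set and every initial state, some inputs give $y_i-y_0\to0$ and $\|x_i(t)\|\le O(\|x_0(t)\|)+o(1)$ for all $i$.
2. For every follower $i$, each $\Theta\in\Sigma_i$ is stabilizable and satisfies $\operatorname{rank}R_\Theta(z)=n_i+p$ for all $z\in\Lambda$.
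3. Statement 3) of Theorem 1 and the conclusions of Theorem 2 hold with $\Sigma_i$ and $\mathcal S$ replaced by sufficiently small compact neighborhoods.

*Proof.* Taking $\delta=0$ shows that 3) implies 1).

Assume 2). The pairs $(\Theta,S)$ that violate it form a closed set, so 2) also holds on small compact neighborhoods. On these, Assumption 3 holds with $r=n_i+p$, and compactness gives (C1) for some $\alpha_0\in[\alpha_1,1)$. If $\Lambda=\emptyset$, then (C2) is trivial. Otherwise $R$ has full row rank at almost every $z$, so (5) gives $RG=fI$ and hence $R\star T=\bar CQ$. Theorems 1 and 2 yield 3).

Assume 1). Taking $x_0(0)=0$ gives stabilizability. Suppose that the rank condition fails at an eigenvalue $z$ of some $S\in\mathcal S$, with $|z|\ge1$. Then there are complex rows $a,b$, not both zero, with
$$a(A-zI)+bC_i=0,\qquad aB=0.$$
Stabilizability forces $b\ne0$, and hence $bC_0\ne0$. After a real similarity transformation arbitrarily close to the identity, $S$ has an eigenvector $w$ for $z$ with $bC_0w\ne0$.

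Apply 1) with the leader started at $\operatorname{Re}w$ and at $\operatorname{Im}w$, and combine the two responses. This gives a complex follower trajectory with $z^{-t}x(t)$ bounded and $y(t)=z^tC_0w+o(1)$. However, $ax(t+1)=z\,ax(t)-by(t)$. The increments of the bounded sequence $z^{-t}ax(t)$ therefore tend to $-bC_0w/z\ne0$, a contradiction. ∎

**Remark 3 (Test on the data).** By Lemma 1, the rank condition fails at $z$ for some consistent follower exactly when there is $(a,b)\ne0$ such that the row $\vartheta=[za-bC_i\ \ 0\ \ a]$ satisfies
$$\begin{bmatrix}\operatorname{Re}\vartheta\\\operatorname{Im}\vartheta\end{bmatrix}\Psi_i\begin{bmatrix}\operatorname{Re}\vartheta\\\operatorname{Im}\vartheta\end{bmatrix}^\top\succeq0.$$
Setting $b=0$ tests for an uncontrollable eigenvalue at $z$.

We now return to the objective of [1], in which the leader's input is also designed.

**Corollary 1 (Consensus at the origin).** Under Assumption 2, a controller that steers all $N+1$ states to zero, for all consistent agents and initial states, exists if and only if every pair in $\Sigma_0,\dots,\Sigma_N$ is stabilizable. In that case each agent can run (3) and (6) with $T=0$ and $Z=0$. Its state then obeys the convolution bound in (4), and its sensor obeys the transmission bounds of Theorem 2.

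*Proof.* Necessity is immediate. For sufficiency, let all agents follow a fictitious undisturbed leader with $\mathcal S=\{0\}$ and zero state. Assumption 3 and (C2) are void, and (C1) follows by compactness. Apply Theorems 1 and 2, with $\delta=0$ for convergence to zero. ∎

**Remark 4 (Comparison with [1, Theorem 3]).** The LMI of [1] certifies that all states tend to zero for every network matrix consistent with the pooled data. Its leading block forces the pooled data matrix to have full row rank. This requires at least $(N+1)(n+m)$ samples, whereas Assumption 2 requires $n+m$.

Let $\Xi_i$ be the principal submatrix of the network noise bound that belongs to agent $i$. Apply Lemma 1 to the pooled data, in the coordinates $x_0,\dots,x_N$, with $V$ selecting the rows of agent $i$. It shows that each element of $\Sigma_i$, padded with zeros, is a block row of a consistent network matrix. The property certified in [1] therefore makes that element stabilizable, so Corollary 1 applies. Example 1 shows that the converse fails.

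## IV. Examples

**Example 1 (No fixed gain exists).** Let every agent be scalar, with $C_i=D_i=1$. Suppose that the offline states are $1,0,2$, the inputs are $-1,2$, and the noise energy is at most one. Then
$$\Sigma_i=\{(a,b):(a-b)^2+4(b-1)^2\le1\},$$
which contains $(0,1)$ and $(2,1)$.

Consider the leader law $u_0(t)=Kx_0(t_k)$ of [1], with $x_0(0)=1$, $t_0=0$ and any later triggering times.

- If $K\le-1$, the pair $(0,1)$ gives $|x_0(t)|\ge1$ for all $t$.
- If $K\ge-1$, the pair $(2,1)$ gives $x_0(t+1)-x_0(t)\ge x_0(t)-x_0(t_k)\ge0$, by induction.

Thus no fixed gain steers both systems to zero. On the other hand, $b\ge1/2$ throughout $\Sigma_i$, so Corollary 1 applies. Since $\det R_\Theta(z)=-b$, Theorem 3 also gives consensus with an uncontrolled leader. Its unknown pole may lie anywhere in $[1-\sqrt5/2,\,1+\sqrt5/2]$.

**Example 2 (Under-actuated state consensus).** Consider Euler-discretized mass-spring-damper agents with a common step $\tau_s>0$ and noise in the force channel:
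$$A_i=\begin{bmatrix}1&\tau_s\\a_{i1}&a_{i2}\end{bmatrix},\quad B_i=\begin{bmatrix}0\\b_i\end{bmatrix},\quad D_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=I.$$
Under Assumption 2, all consistent pairs share their first row. Suppose that the followers' data exclude $b_i=0$. Then every consistent follower is controllable, $\operatorname{rank}B=1$, and $\operatorname{im}(S-A)\subseteq\operatorname{im}B$. Theorem 1 gives consensus of positions and velocities, even for an undamped or unstable leader.

**Example 3 (Redundancy that cannot be allocated away).** Let the leader have a scalar output and eigenvalues $\pm\mathrm j$. Consider a follower with three states and two inputs, and put
$$A_c=\mathbf e_1\mathbf e_2^\top,\quad B_c=[\mathbf e_1\ \ \mathbf e_3],\quad C=\mathbf e_1^\top,\quad D=[\tfrac12\mathbf e_2\ \ 25\mathbf e_3].$$
Take five one-step samples with $\Phi=\mathrm{diag}(I_3,\varepsilon^{-1}I_2)$, $X^+=[A_c\ B_c]\Phi$ and $WW^\top\preceq I$. Then
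$$\Sigma=\{[A_c\ B_c]-DW\,\mathrm{diag}(I_3,\varepsilon I_2):\|W\|\le1\}.$$

For $\varepsilon=0$, a row that annihilates $B$ is a multiple of $\mathbf e_2^\top$, and the $(2,2)$ entry of $A$ has modulus at most $1/2$. Hence $R_\Theta(z)$, and with it $[A-zI\ \ B]$, has full row rank for $|z|>1/2$. By compactness, Theorem 3 applies for all small $\varepsilon>0$.

Nevertheless, every allocation $u=\mathrm{col}(l_1,l_2)\bar u$ of a single input gives some consistent plant a zero at $\mathrm j$. We allow complex $l_1,l_2$, which covers the frequency response of a dynamic allocator. The set $\Sigma$ contains $[A\ B_c]$ for
$$A=\begin{bmatrix}0&1&0\\0&s/4&a\\0&b&4s\end{bmatrix},\qquad |s|\le1,\quad|a|\le\tfrac14,\quad b=\pm17,$$
because the corresponding $W$ has squared Frobenius norm at most $1/2+305/625<1$. Up to sign, the determinant of the resulting square system matrix at $z=\mathrm j$ is
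$$a\,l_2+l_1\big(\theta(s)-ab\big),\qquad \theta(s)=s^2-1-\tfrac{17}4\,\mathrm js.$$

If $l_1=0$, take $a=0$. Otherwise choose the sign of $b$ so that $|b-l_2/l_1|\ge17$. Since $\theta(-1)=-\theta(1)$, the number $a=\theta(s)/(b-l_2/l_1)$ is real for some $s\in[-1,1]$. It satisfies $|a|\le1/4$ and makes the determinant vanish. No fixed linear time-invariant allocation therefore reduces this follower to a square plant that meets the rank condition.

## V. Concluding Remarks

Under a constant-rank assumption, noisy data of full row rank allow distributed event-triggered ISS consensus exactly when the consistent systems admit model-based consensus at a common exponential rate. For consensus on a neighborhood of the consistent set, the exact condition is stabilizability together with full row rank of the followers' system matrices at the leader's non-decaying eigenvalues. Both results allow persistent or unstable leaders and followers with redundant inputs.

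The constants obtained here are conservative and grow with the distance from the leader. Three questions remain open: the smallest achievable $\mathcal L_2$-gain, whether probing can eventually be switched off without losing (4), and the exact condition on the consistent set itself when Assumption 3 fails.
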